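# Universality of Composition Systems and the Complexity of Their Existence Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition system is *good* if it has a compositional probability measure for every choice of observable measures. We consider systems with finitely many types and bounded arity. When the rules test only labels, together with linear inequalities and congruences among leaf counts, goodness is $\Pi^1_2$-complete, and existence for given rational observables is $\Sigma^1_1$-complete. When the rules are unrestricted, the sets of compositional measures are, up to homeomorphism, exactly the $G_\delta$ subsets of Euclidean spaces. Binary systems with finitely many objects already realize every non-empty compact real algebraic set, and approximating their conditional probabilities within $1/20$ is PPAD-hard.

## 1 Introduction

A composition system, in the formalism of Geman, Potter and Chi [7], builds objects out of parts by rules that may inspect the parts in full. Its probabilities are specified indirectly. The modeler supplies the frequencies of labels and attributes, called the observable measures. A compositional measure must reproduce these frequencies, and must otherwise treat the parts of an object as independent samples from itself. The measure is therefore defined by a fixed point equation, and there is no model until that equation has a solution.

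The observables come from data and cannot be tuned to make the equation solvable. For this reason Chi [2, §3.3] looked for criteria, depending on the rules alone, for a system to be "good". He gave two sufficient conditions. The first is that each type have bounded height and arity. The second, for finitely many nonterminal types and bounded arity, is that certain power series have open domains of convergence. These are the closest earlier results to ours. For probabilistic context-free grammars, the corresponding question is governed by a spectral radius [1] and is decidable in polynomial time [5]. One might hope for an exact criterion of a similar kind here.

We prove that there is none. Call a system a *counting system* if it has finitely many types and bounded arity, and its rules test only labels and linear relations among leaf counts (Definition 3). Examples 1 and 2 of [2] are counting systems. Goodness has the form "for every $Q$ there is a $P$", and we show that among counting systems it is complete for statements of that form. Thus it is not equivalent to any arithmetical condition on the rules, nor to any condition with a single block of quantifiers over the reals, such as Chi's second condition.

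This follows from a universality theorem, which prescribes the set of compositional measures as a function of the observables, subject only to a necessary topological restriction. Along the way we address uniqueness and computation. A system with five objects can have three compositional measures, and systems with finitely many objects can encode the fixed points of any polynomial map of a cube into its interior.

The main proof has two parts. A finite subsystem supplies a sphere of solutions. One recursive rule then runs a sequential sampling experiment on that subsystem. A point of the sphere extends to a compositional measure exactly when the expected duration of the experiment is large enough, and this expectation can be prescribed.

Several ideas come from elsewhere. Our estimator follows the Bernoulli factory of Keane and O'Brien [10]; see also [8]. Balancing random halting against exponentially long pauses is a device from the study of probabilistic termination [9, 11]. There the standard problems are arithmetical without nondeterminism, and reach $\Pi^1_1$ with it. Trading the size of counters against their number goes back to [6]. The result on algebraic sets is an analogue of Datta's theorem on Nash equilibria [3].

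Section 2 fixes notation. Section 3 states the universality theorem and derives its consequences. Section 4 treats finite systems, and §5 proves the universality theorem. A lemma on counter machines is proved in the Appendix.

## 2 Definitions and Notations

**Convention.** We write $I=[0,1]$. For a string $\alpha^*=\alpha_1\cdots\alpha_r$ we put $P^*(\alpha^*)=\prod_iP(\alpha_i)$. The empty string $\varnothing$ has $P^*(\varnothing)=1$.

**Definition 1.** A *composition system* consists of a set $T$ of terminals, a set $N$ of labels and, for each $l\in N$, a binding function $B_l$ on non-empty strings of trees with a set $\mathcal S_l$ of permitted values. The set $\Omega$ of *objects* is the smallest set of ordered labeled trees that contains $T$, and contains $l(\alpha^*)$ whenever $\alpha^*$ is a string of objects with $B_l(\alpha^*)\in\mathcal S_l$.

Such an object has label $\mathrm L(\omega)=l$, arity $|\alpha^*|$ and *type* $t=(l,B_l(\alpha^*))$. We write $\alpha^*\sim t$ and say that $l$ *accepts* $\alpha^*$. A terminal is its own label and type. The set of types is $\mathcal T$, and $\Omega_t$ is the set of objects of type $t$. Each $\Omega_t$ is required to be non-empty.

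**Throughout the paper, $\mathcal T$ is finite and the arity is bounded.** A system is *finite* if $\Omega$ is finite. In all our constructions $\mathcal S_l=\{1\}$, so that $\mathcal T$ is identified with $T\cup N$.

**Definition 2.** An *observable measure* is a strictly positive probability $Q$ on $\mathcal T$. A *compositional measure* for $Q$ is a positive summable function $P$ on $\Omega$ with

$$
P(a)=Q(a)\quad(a\in T),\qquad
P(l(\alpha^*))=Q(t)\,\frac{P^*(\alpha^*)}{\sum_{\beta^*\sim t}P^*(\beta^*)}\quad(l(\alpha^*)\in\Omega_t).
\tag{2.1}
$$

The set of these measures, with the $\ell^1$ topology, is $\mathcal P(Q)$. The system is *good* if $\mathcal P(Q)\ne\emptyset$ for every observable measure $Q$. For subsystems we also use (2.1) and the notation $\mathcal P(Q)$ when $Q>0$ does not have total mass one.

**Remark 1.**

1. Equation (2.1) holds exactly when $P=Q$ on $T$ and there are numbers $Z_t>0$ with $P(l(\alpha^*))=Z_tP^*(\alpha^*)$ on $\Omega_t$ and $P(\Omega_t)=Q(t)$. Let $Y(\omega)$ be the string of leaves of $\omega$, and let $f(t;\omega)$ count its subtrees of type $t$. As in [2, (3.6)], compositional measures correspond to the positive solutions of
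$$
F_t(Z):=\sum_{\omega\in\Omega_t}Q^*(Y(\omega))\prod_{t'\in\mathcal T\setminus T}Z_{t'}^{f(t';\omega)}=Q(t),\qquad t\in\mathcal T\setminus T.
\tag{2.2}
$$
2. This correspondence is a homeomorphism. Indeed, $Z_t=P(l(\alpha^*))/P^*(\alpha^*)$ for any fixed object of type $t$. Conversely, convergence of $Z$ gives pointwise convergence of $P$, hence $\ell^1$ convergence by Scheffé's lemma.
3. For a finite system, $\mathcal P(Q)\neq\emptyset$ for every $Q>0$, whatever its total mass [2, Proposition 6].

**Definition 3.** Let $n_a(\omega)$ be the number of leaves of $\omega$ equal to $a$. The *signature* of $\omega$ consists of $\mathrm L(\omega)$ and $(n_a(\omega))_{a\in T}$. In a *counting system*, for each $t$ and $r$, the relation $\alpha_1\cdots\alpha_r\sim t$ is given by a finite Boolean combination of

1. conditions $\mathrm L(\alpha_i)=l$, with $l\in T\cup N$;
2. linear inequalities and congruences, with integer coefficients, in the numbers $n_a(\alpha_i)$.

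A counting system has a finite description, which we regard as an integer.

**Definition 4.** A condition is *arithmetical* if it is obtained from a computable relation by quantifying over integers. A set of integers is $\Sigma^1_1$ if it is defined by "there is a real $y$" followed by an arithmetical condition. It is $\Pi^1_2$ if the prefix is "for every real $x$ there is a real $y$". The complements of such sets form the classes $\Pi^1_1$ and $\Sigma^1_2$. Completeness refers to computable many-one reductions. A $\Pi^1_2$-complete set is not $\Sigma^1_2$; see [13, Chapter 16].

A set $G\subset\mathbb R^k$ is $G_\delta$ if $G=\bigcap_{j\ge1}U_j$ with each $U_j$ open. It is an *effective* $G_\delta$ if one program, given $j$, enumerates open rational boxes whose union is $U_j$.

## 3 Compositional Measures and Their Existence

Each $F_t$ is lower semicontinuous in $(Q,Z)$. Hence the pairs satisfying (2.2) form a $G_\delta$ set, namely the intersection of the sets $\{F_t\le Q(t)\}$ and $\{F_t>Q(t)-1/k\}$. Our main result is a converse. For $G\subset I^m\times I^n$, write $G_x=\{y:(x,y)\in G\}$.

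**Theorem 1.** Let $m\ge0$ and $n\ge1$. There are finite sets $T$ and $N$, an injective affine map $x\mapsto Q^x$ from $I^m$ to the strictly positive probabilities on $T\cup N$, trees $o_1,\dots,o_n$, and a rational $\kappa>0$ with the following property. The map $x\mapsto Q^x$ has rational coefficients, and for every $G_\delta$ set $G\subset I^m\times I^n$ there is a system $\mathcal C_G$ of bounded arity, with type set $T\cup N$, such that:

(a) for every $x\in I^m$, the map
$$P\mapsto \Big(4n\big(P(o_i)/\kappa-\tfrac12\big)\Big)_{1\le i\le n}$$
is a homeomorphism of $\mathcal P(Q^x)$ onto $G_x$;

(b) $\mathcal P(Q)\ne\emptyset$ for every observable measure $Q$ that is not of the form $Q^x$;

(c) if $G$ is an effective $G_\delta$, then $\mathcal C_G$ can be taken to be a counting system, computable from a program for $G$.

In particular, $\mathcal C_G$ is good if and only if every section $G_x$ is non-empty.

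The proof is given in §5. We first draw the consequences.

**Theorem 2.**

(a) The set of good counting systems is $\Pi^1_2$-complete.

(b) The set of pairs $(\mathcal C,Q)$, with $\mathcal C$ a counting system, $Q$ rational and $\mathcal P(Q)\neq\emptyset$, is $\Sigma^1_1$-complete.

In each case hardness holds with $T$ and $N$ fixed, and in (b) with $Q$ fixed as well.

**Proof.** The objects of a counting system can be listed effectively, with their types. So the requirement $\Omega_t\ne\emptyset$ is arithmetical, and so is (2.2), as a condition on the system, $Q$ and $Z$. This gives both upper bounds.

Identify $2^{\mathbb N}$ with the middle-thirds Cantor set. Every $\Pi^1_2$ set of integers can be written as
$$
J=\{k:\ \forall x\in2^{\mathbb N}\ \exists y\in 2^{\mathbb N}\ \ (x,y)\in H_k\},
$$
where $H_k\subset 2^{\mathbb N}\times2^{\mathbb N}$ is an effective $G_\delta$, uniformly in $k$. This is Kleene's normal form [13, Chapter 16], with $\mathbb N^{\mathbb N}$ coded by the binary sequences having infinitely many ones. The set
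$$
G^{(k)}=H_k\cup\big((I\setminus2^{\mathbb N})\times I\big)
$$
is again an effective $G_\delta$, uniformly in $k$. All its sections are non-empty exactly when $k\in J$. Theorem 1 with $m=n=1$ proves (a).

Likewise, every $\Sigma^1_1$ set is $\{k:H_k\neq\emptyset\}$ for uniformly effective $G_\delta$ sets $H_k\subset2^{\mathbb N}$. Theorem 1 with $m=0$ and $n=1$ proves (b). □

**Remark 2.** It follows that every sufficient condition for goodness of class $\Sigma^1_2$ misses some good counting system. The open-domain condition of [2, Proposition 5] is $\Pi^1_1$, hence of this class. It says that for all $Q$, $Z$ and $t$, if $F_t(Z)<\infty$, then $F_t((1+1/k)Z)<\infty$ for some $k$. The same conclusion applies to any criterion asking for a function on $\Omega$, such as a Lyapunov function, that satisfies arithmetical conditions.

**Corollary 1.**

(a) Up to homeomorphism, the spaces $\mathcal P(Q)$ of systems with finitely many types and bounded arity are exactly the $G_\delta$ subsets of Euclidean spaces.

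(b) For some counting system, $\{Q:\mathcal P(Q)\ne\emptyset\}$ is not a Borel set.

(c) For some counting system and rational $Q$, there is exactly one compositional measure, and it gives one of the objects a probability that is not arithmetically definable. In particular, that probability is not computable.

**Proof.** (a) One direction follows from Remark 1 and the observation before Theorem 1. For the other, embed $\mathbb R^n$ as $(0,1)^n$ and take $m=0$.

(b) The codes of trees on $\mathbb N$ with an infinite branch form a non-Borel subset of $2^{\mathbb N}$, which is the projection of an effective $G_\delta$ set $G$. For $\mathcal C_G$, this projection is the preimage of $\{Q:\mathcal P(Q)\neq\emptyset\}$ under the continuous map $x\mapsto Q^x$.

(c) Consider the subset of $\mathbb N\times\mathbb N$ whose first column is empty and whose every later column is the Turing jump of the preceding one. This description is $\Pi^0_2$ and has exactly one solution, which is not arithmetical. So its code $y\in2^{\mathbb N}$ forms an effective $G_\delta$ singleton. Take $m=0$ and $G=\{y\}$. □

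**Remark 3.** Unbounded counts are essential to Theorem 2. Suppose that acceptance and types are computed by a deterministic finite tree automaton, whose state includes the type. Split the sums (2.2) according to the state at the root. The resulting sums form the least solution in $[0,\infty]$ of a finite polynomial system with non-negative coefficients. Thus (2.2) is a first-order statement about real numbers. Both problems of Theorem 2 are then decidable, because the first-order theory of the real field is decidable [15].

## 4 Finite Systems and Uniqueness

Finite systems are always good, but their observables need not determine the measure.

**Example 1.** Take one terminal $a$ and two labels $l,l'$. Let the nonterminal objects be
$$
l(a),\qquad l'(a),\qquad l\big(l'(a),l'(a)\big),\qquad l'\big(l(a),l(a)\big).
$$
Let $Q(l)=Q(l')=p$ and $Q(a)=1-2p$. Put $z_1=P(l(a))/p$, $z_2=P(l'(a))/p$ and $c=p^2/(1-2p)$. Then (2.1) reads
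$$
z_1(1+cz_2^2)=1=z_2(1+cz_1^2).
$$
There is one solution with $z_1=z_2$. Subtracting the equations shows that any other solution has $cz_1z_2=1$ and $z_1+z_2=1$. So there are three compositional measures whenever $c>4$. For $p=10/21$, the asymmetric solutions are $(0.3,0.7)$ and $(0.7,0.3)$. □

The mutual recursion of $l$ and $l'$ is responsible. The following is an analogue of Thomas's rule for multistationarity [14].

**Proposition 1.** For distinct nonterminal types, draw an arrow $t\to t'$ if some object of type $t$ has a subtree of type $t'$. If this graph has no simple directed cycle of even length, then every $Q$ has at most one compositional measure. The system need not be finite.

**Proof.** Let $Z\ne Z'$ solve (2.2). If $Z_t>Z_t'$, then $F_t(Z)=F_t(Z')<\infty$ forces $Z_{t'}<Z'_{t'}$ for some arrow $t\to t'$. The same holds with $Z$ and $Z'$ exchanged. We obtain an infinite walk along which the sign of $Z-Z'$ alternates. Its first repeated vertex closes a simple cycle of even length. □

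In general, finite systems can express arbitrary polynomial fixed point problems in the open cube.

**Theorem 3.** Let $g:I^n\to(0,1)^n$ be a polynomial map. There are a finite counting system with binary rules, a function $w>0$ on its types, and objects $o_1,\dots,o_n$ with $w(\mathrm L(o_i))=1$, such that for every $\kappa>0$ the map
$$P\mapsto (P(o_i)/\kappa)_{i\le n}$$
is a bijection from $\mathcal P(\kappa w)$ onto the set of fixed points of $g$. Its inverse is $\kappa$ times a rational map with no pole on that set. Distinct objects have distinct signatures. If $g$ has rational coefficients, then $w$ and the coefficients of this rational map are rational.

**Proof.** *Step 1.* We first realize the positive solutions of any system
$$
z_i=\frac1{1+p_i(z_1,\dots,z_k)},\qquad 1\le i\le k,
\tag{4.1}
$$
where the polynomials $p_i$ have non-negative coefficients. Put $z_0=1$, and let $r\ge1$ bound the degrees. Write
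$$
1+p_i(z)=\sum_{\mu=0}^{m_i}c_{i\mu}\prod_{j=1}^r z_{\iota(i,\mu,j)},\qquad c_{i\mu}>0,
$$
where the term $\mu=0$ is the initial $1$. Thus $c_{i0}=1$ and $\iota(i,0,j)=0$.

Take terminals $o_0$ and $a_{i\mu}$, and labels $l_{ij}$ for $1\le j\le r$. Define trees
$$
\omega_{i\mu0}=a_{i\mu},\qquad \omega_{i\mu j}=l_{ij}\big(\omega_{i\mu,j-1},\,o_{\iota(i,\mu,j)}\big),\qquad o_i=\omega_{i0r}.
$$
This is not circular, since $o_i$ is built from $a_{i0}$ and $o_0$ alone. For $\nu\ge1$, the tree $\omega_{i\mu j}$ contains $a_{i\nu}$ exactly when $\nu=\mu$. So the listed trees have distinct signatures.

Let $l_{ij}$ accept a pair exactly when it has the signatures of $(\omega_{i\mu,j-1},o_{\iota(i,\mu,j)})$ for some $\mu$. By induction on height, the objects are exactly $o_0$ and the trees $\omega_{i\mu j}$. Put $w(o_0)=w(l_{ij})=1$ and $w(a_{i\mu})=c_{i\mu}$.

Let $P\in\mathcal P(\kappa w)$ and $z_i=P(o_i)/\kappa$. Induction on $j\geq1$ in (2.1) gives
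$$
P(\omega_{i\mu j})=\kappa\,\frac{c_{i\mu}\prod_{j'\le j}z_{\iota(i,\mu,j')}}{\sum_\nu c_{i\nu}\prod_{j'\le j}z_{\iota(i,\nu,j')}}.
\tag{4.2}
$$
For $\mu=0$ and $j=r$ this is (4.1). Conversely, given a positive solution of (4.1), define $P$ by (4.2), with $P=\kappa w$ on terminals. Then $P(o_i)=\kappa z_i$, and (2.1) follows.

*Step 2.* Choose an integer $M$ such that $Mg_i-1$ and $M(1-g_i)-1$ are positive on $I^n$ for all $i$. By Bernstein's classical theorem, a polynomial that is positive on a cube has positive coefficients in the tensor Bernstein basis of sufficiently high degree. Hence there are polynomials $f_i,\bar f_i$ in $2n$ variables $(y,\bar y)$, with non-negative coefficients, such that
$$
1+f_i(y,\mathbf 1-y)=Mg_i(y),\qquad 1+\bar f_i(y,\mathbf 1-y)=M(1-g_i(y)).
$$
Their coefficients are rational if those of $g$ are. Consider the following instance of (4.1), in $4n$ unknowns:
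$$
u_i=\frac1{1+f_i},\quad \bar u_i=\frac1{1+\bar f_i},\quad
y_i=\frac1{1+u_i(1+\bar f_i)},\quad \bar y_i=\frac1{1+\bar u_i(1+f_i)}.
$$
Eliminating $u_i$ and $\bar u_i$ gives
$$
y_i=\frac{1+f_i}{2+f_i+\bar f_i},\qquad \bar y_i=\frac{1+\bar f_i}{2+f_i+\bar f_i}.
$$
A positive solution therefore has $\bar y=\mathbf 1-y$, and then $y=g(y)$. Conversely, a fixed point of $g$ lies in $(0,1)^n$ and determines exactly one positive solution. Apply Step 1, numbering the unknowns so that $y_1,\dots,y_n$ come first. □

**Corollary 2.**

(a) Every non-empty compact real algebraic set is homeomorphic to $\mathcal P(Q)$ for a finite system with binary rules and an observable measure $Q$.

(b) The following problem is PPAD-hard. Given the list of objects of a finite system and a rational $Q$, approximate within $1/20$ all the conditional probabilities $P(\omega)/Q(\mathrm L(\omega))$ of some $P\in\mathcal P(Q)$. Hardness holds for binary rules, with the height and the number of objects per label bounded by an absolute constant.

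**Proof.** (a) After an affine change of coordinates, the set is $X=\{h=0\}\subset(0,1)^n$, where $h$ is a polynomial with $0\le h\le1$ on $I^n$. Pick $y^0\in X$ and put
$$
g(y)=y+h(y)(y^0-y).
\tag{4.3}
$$
Then $g$ maps $I^n$ into $(0,1)^n$, and its fixed point set is $X$. Apply Theorem 3, with $\kappa$ normalizing $w$.

(b) We reduce from Pure-Circuit, which is PPAD-complete [4, Theorem 2.1]. An instance consists of nodes and gates, each node being an output of exactly one gate. Values in $\{0,1,\bot\}$ must be assigned to the nodes subject to two kinds of constraint.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

By the Weierstrass theorem, fix rational polynomials $\nu:I^2\to(0,1)$ and $\psi_1,\psi_2:I\to(0,1)$ with these bounds:

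| | at most $0.05$ when | at least $0.95$ when |
|---|---|---|
| $\nu(y,y')$ | $\max(y,y')\ge0.85$ | $\max(y,y')\le0.15$ |
| $\psi_1(y)$ | $y\le0.15$ | $y\ge0.5$ |
| $\psi_2(y)$ | $y\le0.5$ | $y\ge0.85$ |

Let $g$ have one coordinate per node, using $\nu$ for the output of a NOR gate and $\psi_1,\psi_2$ for the outputs of a PURIFY gate. Suppose $\hat y$ is within $0.05$ of a fixed point in each coordinate. Assign $0$ where $\hat y_i\le0.1$, assign $1$ where $\hat y_i\ge0.9$, and assign $\bot$ elsewhere. The table shows that every gate is satisfied.

Each $g_i$ is one of three fixed polynomials in at most two variables. So $f_i$ and $\bar f_i$ can be taken from a fixed finite list, up to renaming variables. The system of Theorem 3 is then constructed in polynomial time and has the stated bounds. Finally, $y_i=P(o_i)/Q(\mathrm L(o_i))$. □

## 5 A Recursive Rule over a Finite Subsystem

We now add one label $D$ to a finite system. Its objects will be the partial runs of a machine.

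**Definition 5.** A *machine* over a finite alphabet $A$ has finitely many states, among them distinct initial and halting states, and finitely many integer counters, initially zero. At step $t\ge1$, unless it has halted, it receives an input $(X_t,\xi_t)\in A\times\{0,1\}$. It then changes state and adds $-1$, $0$ or $1$ to each counter. The move is a function of the input, the state and the counters. The machine is *ordinary* if it consults the counters only by testing which of them vanish.

Let $\tau\le\infty$ be the number of steps performed, and $C(t)$ the counter vector after step $t$. Let $\Delta$ be the simplex of probabilities on $A$. Under $\mathbb E_\pi$, for $\pi\in\Delta$, the $X_t$ have law $\pi$, the $\xi_t$ are fair bits, and all are independent.

We call a function on $\Delta$ *elementary* if it is built from affine functions with rational coefficients by finitely many sums, maxima and minima.

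**Lemma 1.** Let $0\le v_1\le v_2\le\cdots$ be elementary functions with pointwise limit $V:\Delta\to[0,\infty]$. There is a machine with $12$ counters such that, for all $\pi\in\Delta$:

- (M1) $|C_i(t)|\le\sqrt{2t}$ for all $i$ and all $t\le\tau$;
- (M2) $\mathbb E_\pi\tau=36+V(\pi)$;
- (M3) $\mathbb E_\pi\sum_{t=1}^\tau s^t=\infty$ for every $s>1$;
- (M4) $\mathbb E_\pi\sum_{t=1}^\tau \exp(\theta\cdot C(t))=\infty$ for every non-zero $\theta\in\mathbb R^{12}$.

If $k\mapsto v_k$ is computable, the machine can be taken ordinary, and can be computed from a program for this sequence.

The proof is in the Appendix.

**The rule.** Let $\mathcal C_0$ be a finite counting system whose objects have distinct signatures, and let $\Omega_0$ be its set of objects. Assume that its terminals include $e$ and $c_i^\pm$ for $1\le i\le12$. For a tree or a string of trees $\alpha$, put
$$
\chi(\alpha)=\tfrac12\big(n_{c_i^+}(\alpha)-n_{c_i^-}(\alpha)\big)_{i\le12}.
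$$
Let $A$ be a non-empty finite set of strings over $\Omega_0$, each with $\chi=0$. The empty string is allowed.

Take a machine over $A$ with $12$ counters and states $0,\dots,S-1$, where $0$ is initial. The *code* of a configuration with state $q$ and counters $C$ is $SC+(q,0,\dots,0)$. A step changes the code by a vector $\delta$ with all $|\delta_i|<2S$. Define the string of terminals
$$
\gamma(\delta,0)=(c_1^+)^{2S+\delta_1}(c_1^-)^{2S-\delta_1}\cdots(c_{12}^+)^{2S+\delta_{12}}(c_{12}^-)^{2S-\delta_{12}},
$$
and let $\gamma(\delta,1)$ be its reversal. Both have length $48S$, and both have $\chi=\delta$.

The old labels reject every daughter labeled $D$. The label $D$ accepts exactly the strings
$$
\alpha\;\gamma(\delta,\xi)\;a,\qquad a\in A,\ \ \xi\in\{0,1\},
$$
such that

1. $\alpha$ is a single tree with $\mathrm L(\alpha)\in\{e,D\}$;
2. $\chi(\alpha)$ is the code of a configuration that has not halted;
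3. $\delta$ is the change of code caused by the input $(a,\xi)$ in that configuration.

The arity is bounded. An accepted string determines $\xi$, by the first symbol of $\gamma$, and it determines $a$, because $\gamma$ has fixed length. By induction, the objects labeled $D$ correspond bijectively to the input sequences of length $t\ge1$ on which the machine performs $t$ steps. For such an object, $\chi$ equals the code after step $t$, which we denote by $\chi_t$.

If the machine is ordinary, we obtain a counting system. Congruences express that $\chi(\alpha)$ is a code with a given state. Given the state, each zero test is a linear equation. The members of $\Omega_0$ are recognized by their signatures.

Let $Q$ be an observable measure for the enlarged system, and $Q_0$ its restriction to the types of $\mathcal C_0$. Every $P\in\mathcal P(Q)$ restricts to a member of $\mathcal P(Q_0)$. For $P_0\in\mathcal P(Q_0)$, define
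$$
\Lambda=\sum_{a\in A}P_0^*(a),\qquad \pi(a)=\frac{P_0^*(a)}{\Lambda},\qquad
\theta_i=\log\frac{Q(c_i^+)}{Q(c_i^-)},\qquad W=\prod_i\big(Q(c_i^+)Q(c_i^-)\big)^{2S}.
$$

**Lemma 2.** Suppose the machine satisfies (M1)–(M4). Then $P_0$ extends to a member of $\mathcal P(Q)$ if and only if
$$
\theta\ne0\qquad\text{or}\qquad Q(D)/Q(e)\le36+V(\pi).
$$
The extension is unique. If $\theta=0$ and $Q(D)/Q(e)=36+V(\pi)$, then $Z_D=1/(2\Lambda W)$.

**Proof.** By Remark 1, extensions correspond to the values $Z_D>0$ that give $\Omega_D$ the mass $Q(D)$. Put $s=2\Lambda WZ_D$. Since $P_0^*(\gamma(\delta,\xi))=W\exp(\theta\cdot\delta)$, the object with inputs $(a_1,\xi_1),\dots,(a_t,\xi_t)$ has weight
$$
Q(e)\,s^t\exp(\theta\cdot\chi_t)\prod_{j\le t}\frac{\pi(a_j)}2 .
$$
The last product is the probability of that input sequence. The equation for $s$ is therefore
$$
\Phi(s):=\mathbb E_\pi\sum_{t=1}^{\tau}s^t\exp(\theta\cdot\chi_t)=\frac{Q(D)}{Q(e)}.
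\tag{5.1}
$$
Here $\Phi$ is a non-zero power series with non-negative coefficients and no constant term. The difference $\chi_t-SC(t)$ is bounded, so by (M1) the coefficient of $s^t$ is at most $\exp(O(\sqrt t))$. Hence $\Phi$ maps $(0,1)$ bijectively onto $(0,\Phi(1))$, where $\Phi(1)\le\infty$.

If $\theta\ne0$, then $\Phi(1)=\infty$ by (M4) applied to $S\theta$. If $\theta=0$, then $\Phi(1)=36+V(\pi)$ by (M2), and $\Phi(s)=\infty$ for $s>1$ by (M3). All the assertions follow. □

**Proof of Theorem 1.** *The subsystem.* Let $\Sigma\subset(0,1)^{n+1}$ be the sphere with center $(\frac12,\dots,\frac12)$ and radius $\frac14$. It has a rational point. By (4.3), it is the fixed point set of a polynomial map $I^{n+1}\to(0,1)^{n+1}$ with rational coefficients.

Take the system of Theorem 3 for this map. Form $\mathcal C_0$ by adding terminals $e$, $c_i^\pm$ for $i\le12$, and $d_j^\pm$ for $j\le m$, none of which is accepted by its rules. Use the alphabet
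$$
A=\{\varnothing\}\ \cup\ \big(\Omega_0\setminus\{c_i^\pm:i\le12\}\big)\ \cup\ \{c_i^+c_i^-:i\le12\}.
$$
For $x\in I^m$, let $Q^x=\kappa w$ on the types from Theorem 3, and put
$$
Q^x(e)=Q^x(c_i^\pm)=\kappa,\quad Q^x(d_j^+)=\kappa(1+x_j),\quad Q^x(d_j^-)=\kappa(2-x_j),\quad Q^x(D)=37\kappa.
$$
The normalizing constant $\kappa$ is rational and independent of $x$. Nothing so far depends on $G$.

By Theorem 3, $\mathcal P(Q_0^x)=\{P_{x,y}:y\in\Sigma\}$, where $P_{x,y}(o_i)=\kappa y_i$. Let $\pi_{x,y}\in\Delta$ be the law on $A$ associated with $P_{x,y}$. It is a continuous rational function of $(x,y)\in I^m\times\Sigma$, with rational coefficients. For any $P_0$ we have
$$
P_0^*(a)=\pi(a)/\pi(\varnothing),\qquad a\in A.
\tag{5.2}
$$
Hence $(x,y)\mapsto\pi_{x,y}$ is injective.

*The function $V$.* Put $\rho(y)=(4n(y_i-\frac12))_{i\le n}$. This maps the hemisphere $\Sigma\cap\{y_{n+1}\ge\frac12\}$ homeomorphically onto the ball of radius $n$ about the origin, which contains $I^n$. Write $G=\bigcap_{j\ge1}U_j$ with $U_j$ open in $\mathbb R^{m+n}$, and let
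$$
U_j'=\big\{(x,y)\in I^m\times\Sigma:\ y_{n+1}>\tfrac12-\tfrac1j,\ \ (x,\rho(y))\in U_j\big\}.
$$
Let $K_0$ be the image of $I^m\times\Sigma$ under $(x,y)\mapsto\pi_{x,y}$. For $j\ge1$, let $K_j$ be the image of the complement of $U_j'$. These sets are compact. Define
$$
V=\infty\cdot\mathbf 1_{\Delta\setminus K_0}+\sum_{j\ge1}2^{-j}\,\mathbf 1_{\Delta\setminus K_j},
$$
with $\infty\cdot0=0$. Then $V\le1$ on $K_0$, and injectivity gives
$$
V(\pi_{x,y})=1\iff y_{n+1}\ge\tfrac12\ \text{ and }\ (x,\rho(y))\in G.
\tag{5.3}
$$

For each $j\ge0$, list the pairs $(p,r)$, with $p\in\mathbb Q^A$ and $r>0$ rational, for which the closed ball $\{\|\pi-p\|_\infty\le r\}$ misses $K_j$. Let $\psi_{jk}(\pi)$ be the maximum, over the first $k$ pairs, of
$$
\min\big\{1,\ k\max(0,\,r-\|\pi-p\|_\infty)\big\}.
$$
As $k\to\infty$, this increases to $\mathbf 1_{\Delta\setminus K_j}$. So the elementary functions
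$$v_k=k\psi_{0k}+\sum_{j=1}^k2^{-j}\psi_{jk}$$
increase to $V$. Let $\mathcal C_G$ be $\mathcal C_0$ together with the rule $D$ for the machine of Lemma 1.

*Proof of (a).* For $Q=Q^x$ we have $\theta=0$ and $Q(D)/Q(e)=37$. By Lemma 2 and (5.3), $P_{x,y}$ extends exactly when $y_{n+1}\ge\frac12$ and $\rho(y)\in G_x$, and the extension is unique. So the map in (a) is a continuous bijection onto $G_x$. For these extensions $Z_D=1/(2\Lambda W)$, so the whole vector $Z$ depends continuously on $y$. The inverse map is therefore continuous, by Remark 1.

*Proof of (b).* Suppose $\mathcal P(Q)=\emptyset$. Since $\mathcal C_0$ is finite, there is some $P_0\in\mathcal P(Q_0)$, and it does not extend. By Lemma 2, $\theta=0$ and $V(\pi)<\infty$. Thus $\pi=\pi_{x,y}$ for some $(x,y)$.

By (5.2), $P_0=P_{x,y}$ except possibly at the terminals $c_i^\pm$, and $Q(c_i^+)Q(c_i^-)=\kappa^2$. Since $\theta=0$, we get $Q(c_i^\pm)=\kappa$, so $P_0=P_{x,y}$. Summing over each type gives $Q_0=Q_0^x$. Both $Q$ and $Q^x$ have total mass one, so $Q=Q^x$.

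*Proof of (c).* It suffices to enumerate the lists of pairs $(p,r)$ effectively, uniformly in $j$. Whether a closed rational ball misses $K_0$ is a first-order sentence over the reals, hence decidable [15].

For $j\geq1$, the ball misses $K_j$ exactly when its preimage in $I^m\times\Sigma$ lies in $U'_j$. This preimage is compact. So the inclusion holds exactly when it already holds with $U_j$ replaced by finitely many of its enumerated boxes. Each such statement is again decidable. Thus $k\mapsto v_k$ is computable from a program for $G$, the machine is ordinary, and $\mathcal C_G$ is a counting system. □

In Theorem 1, existence can fail only on a lower-dimensional family of observables. We do not claim that the completeness results survive if null sets of observables are ignored. Undecidability does survive.

**Proposition 2.** From an ordinary machine with two non-negative counters and no input, one can compute a counting system with the following property. It is good if the machine never halts. Otherwise $\mathcal P(Q)=\emptyset$ on a non-empty open set of observable measures.

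**Proof.** Add four idle counters and apply Step 3 of the Appendix, which ensures (M1) and gives the counters random signs. Build the rule $D$ with $A=\{\varnothing\}$ over the terminals $e$ and $c_i^\pm$. Add a terminal $e'$ and a label $E$. Let $E$ accept $e'$, and also every triple consisting of two objects labeled $E$ followed by a halted object labeled $D$.

If the machine never halts, $E(e')$ is the only object labeled $E$. With probability at least $2^{-12}$, the signs make $\theta\cdot C(t)\ge0$ for all $t$. So $\Phi(1)=\infty$, and (5.1) is always solvable.

If the machine halts, $\Phi$ is a polynomial. The mass $h>0$ of the halted objects is then a continuous function of $Q(e)$, $Q(c_i^\pm)$ and $Q(D)$. Under a compositional measure conditioned on $\Omega_E$, the nodes labeled $E$ would form an almost surely finite binary Galton–Watson tree, with branching probability $hQ(E)^2/(Q(e')+hQ(E)^2)$. This is impossible on the non-empty open set where $hQ(E)^2>Q(e')$. □

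## Appendix

We prove Lemma 1. Step 1 constructs an unbiased estimator of $10+V(\pi)$, and Step 2 turns it into a running time. Step 3 adjusts the counters, and Step 4 proves the two divergence statements.

**Step 1. The estimator.** Put $v_0=0$ and $\tilde v_k=v_k+10(1-2^{-k})$. We construct integers $M_k\geq1$ and functions $u_k:A^{M_k}\to\{1,2,\dots\}$ such that
$$
\sigma_k(\pi):=\sum_{j=1}^k2^{1-j}\,\mathbb E_\pi u_j\quad\text{satisfies}\quad|\sigma_k-\tilde v_k|\le2^{2-k}\ \text{ on }\Delta.
\tag{A1}
$$
Here $u_j$ is evaluated on $M_j$ independent letters. Thus $\sigma_k$ is a polynomial with rational coefficients. For $k=0$, both $\sigma_0$ and $\tilde v_0$ vanish.

Given (A1) for $k-1$, let $\phi=2^{k-1}(\tilde v_k-\sigma_{k-1})$. Then
$$
\phi\ge2^{k-1}\big(10\cdot2^{-k}-2^{3-k}\big)=1 .
$$
From the expression for $\phi$ one can compute an integer Lipschitz constant $L\ge1$ on $\Delta$, for the Euclidean norm. Take $M_k=L^2$ and $u_k=\lfloor\phi(\hat\pi)\rfloor$, where $\hat\pi$ is the empirical distribution of the sample. Since $\mathbb E_\pi|\hat\pi-\pi|^2\le1/M_k$,
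$$
|\mathbb E_\pi u_k-\phi(\pi)|\le1+L/\sqrt{M_k}=2 .
$$
Multiplying by $2^{1-k}$ gives (A1) for $k$. Letting $k\to\infty$,
$$
\sum_{k\ge1}2^{1-k}\,\mathbb E_\pi u_k=10+V(\pi).
\tag{A2}
$$
The construction uses only rational arithmetic, so it is computable relative to the sequence $(v_k)$.

**Step 2. A machine with six non-negative counters.** Consider a program with two output counters $U,U'$, running in stages $k=1,2,\dots$. In stage $k$ it requests $M_k$ fresh letters, computes $u_k$, empties $U$ and $U'$, and loads $u_k$ into $U$. It then spends one step giving a *signal*.

A Turing machine can be simulated effectively by a finite control and two non-negative counters with zero tests [12, Chapter 14]. So this program runs on four counters, a request being served by the letter that arrives at that step. If $(v_k)$ is not computable, give the Turing machine an oracle for it. Each oracle answer is a function of the state and the two simulating counters, as Definition 5 permits. This is the only place where a machine that is not ordinary is needed.

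Call the steps of this program *working steps*. Let $j_k$ be the number of working steps up to and including the $k$-th signal. Each stage has at least two steps, so $j_k\ge2k$. We add counters $H,H'$ and make three changes.

1. Every working step other than a signal adds $1$ to $H$.
2. After a working step whose input bit is $0$, the machine halts.
3. If it survives a signal, the machine makes a *pause*, during which it ignores its input and cannot halt.

A pause consists of rounds. Round $0$ transfers $U$ to $U'$, one unit at every second step. Each later round begins by exchanging the names of $U$ and $U'$, and transfers one unit from $H$ to $H'$ during its first step. It adds $1$ to $U'$ at every step and subtracts $1$ from $U$ at every second step, until $U=0$. The pause ends when a round ends with $H=0$. The names of $H$ and $H'$ are then exchanged, which restores $H$. Names are kept in the state, and the end of a round is seen by a zero test, so this bookkeeping takes no extra steps.

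At the $k$-th signal, $H=j_k-k$. Round $0$ lasts $2u_k$ steps. For $1\le i\le j_k-k$, round $i$ lasts $2^iu_k$ steps and leaves $2^iu_k$ in $U'$. Therefore
$$
\text{the $k$-th pause lasts }2^{j_k-k+1}u_k\text{ steps and ends with }U'=2^{j_k-k}u_k\ge2^{j_k/2}.
\tag{A3}
$$

The use made of each input is decided before it arrives. The law of the run is thus unchanged if the requested letters and the bits of the working steps are drawn from two independent i.i.d. sequences. The numbers $j_k$ and $u_k$ are functions of the letter sequence alone. Given that sequence, working step $j$ is performed with probability $2^{1-j}$, and the $k$-th pause occurs with probability $2^{-j_k}$. By (A2) and (A3), the expected running time is
$$
\sum_{j\ge1}2^{1-j}+\sum_{k\ge1}\mathbb E_\pi\big[2^{-j_k}\,2^{j_k-k+1}u_k\big]=12+V(\pi).
\tag{A4}
$$

**Step 3. Folding and symmetrizing the counters.** Enumerate $\mathbb N^2$ along the path
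$$
(0,0),\ (1,0),(0,1),\ (0,2),(1,1),(2,0),\ (3,0),(2,1),\dots,
$$
which crosses successive diagonals in alternating directions. Represent a counter value $v\geq0$ by the point $(a,b)$ with index $v$ on this path.

A move to the next or previous point changes each coordinate by at most $1$. The move is determined by zero tests on $a$ and $b$ and by the parity of $a+b$, which we keep in the state. Also, $v=0$ exactly when $a=b=0$. So twelve *folded* counters simulate the six original ones, step for step. With $r=a+b$ we have $r(r+1)/2\le v<(r+1)(r+2)/2$, and hence
$$
\sqrt{v/2}-1\le\max(a,b)\le\sqrt{2v}.
\tag{A5}
$$

Now precede the run by $24$ steps that only store their input bits in the state. The first twelve bits give signs $\epsilon_1,\dots,\epsilon_{12}$. The number of ones among the other twelve gives a shift $\lambda$ modulo $12$. From then on, folded counter $i$ is kept in position $i+\lambda$ modulo $12$, multiplied by the sign of that position. Every choice of signs and shift has probability at least $2^{-24}$, and the choice is independent of the simulated run.

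These changes are effective and take ordinary machines to ordinary machines. An original counter is at most $t$ after $t$ steps, so (A5) gives (M1). Adding $24$ to (A4) gives (M2).

**Step 4. Divergence.** Condition on the sequence of requested letters. For each $k$, the $k$-th pause occurs with probability $2^{-j_k}$, and then $\tau\ge2^{j_k/2}$ by (A3). For $s>1$, the conditional expectation of the sum in (M3) is therefore at least
$$2^{-j_k}s^{2^{j_k/2}}.$$
This tends to infinity with $k$, which proves (M3).

By (A3) and (A5), at the end of the $k$-th pause some folded counter is at least $2^{j_k/4-1}-1$. Such a counter can be chosen from the letters alone. With probability at least $2^{-24}$, the shift places it in a position $i$ with $|\theta_i|=\|\theta\|_\infty$, and the signs satisfy $\epsilon_j\theta_j\ge0$ for every $j$. All terms of $\theta\cdot C(t)$ are then non-negative. So the conditional expectation of the sum in (M4) is at least
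$$
2^{-24-j_k}\exp\Big(\|\theta\|_\infty\big(2^{j_k/4-1}-1\big)\Big).
$$
For $\theta\ne0$ this tends to infinity with $k$. This proves (M4), and with it Lemma 1. □
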